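# Safe Reinforcement Learning at Exponentially Small Failure Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-critical systems are held to failure probabilities $\delta$ such as $10^{-9}$, but existing sample bounds for safe reinforcement learning (RL) grow polynomially in $1/\delta$. We show that this dependence can be made polylogarithmic, on arbitrary state spaces and with general function approximation. Our algorithm, SPLINT, needs a simulator that can be reset to visited states, a class of small eluder dimension that approximates the logarithm of the risk, and a second-moment bound on one-step changes in risk. It learns a backup policy and a safety critic with small *relative* error, and uses them to reduce chance-constrained RL to unconstrained RL at an accuracy independent of $\delta$. The returned controller satisfies the constraint and is near-optimal. For small $\delta$, the entire training run is free of failures with high probability. When rewards and risks are linearly realizable for all policies, we obtain a complete algorithm that is polynomial in $\log(1/\delta)$. Removing any one of the three requirements restores an $\Omega(1/\delta)$ lower bound.

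## 1 Introduction

An RL agent that controls a physical system should rarely fail, both while it learns and afterwards. The acceptable failure probability $\delta$ is often far smaller than one over the number of trials we can afford. The agent must then control the probability of an event that it will never observe in ordinary rollouts. Shalev-Shwartz et al. (2016) identified this as an obstacle to RL for driving.

Current guarantees do not reach this regime. Bounds for constrained Markov decision processes (CMDPs) are polynomial in the inverse of the Slater margin, and for a chance constraint that margin is at most $\delta$.

Intervention-based methods move the difficulty into a safety critic. SAILR (Wagener et al., 2021) overrides risky actions with a backup policy and trains an unconstrained learner in a surrogate MDP. Its safety bound grows with the critic's worst-case Bellman slack times the horizon. To be useful, it must be handed a critic whose slack is below $\delta$ at every state. It also loses return whenever it overrides the optimal policy.

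We propose SPLINT (*Splitting-based Intervention*), which builds such a safety mechanism at a cost polylogarithmic in $1/\delta$. It rests on two ideas.

1. **A critic can guide its own rare-event simulation.** We fit the critic backward in time, using later layers to decide which simulated trajectories to clone. The critic abstains wherever it is uncertain, and it can abstain only a bounded number of times.
2. **Advantages turn a rare constraint into an ordinary one.** Once very risky actions are overridden, the accumulated advantage measures the failure probability with fluctuations proportional to $\delta$.

To our knowledge, this gives the first guarantee for safe RL with function approximation that is polylogarithmic in $1/\delta$. If a backup policy is given, only its own risk function needs to be approximable. If the risks of all policies are approximable, no backup is needed, and SPLINT competes with every policy that meets the constraint with a small relative margin.

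## 2 Preliminaries

### 2.1 Notation

The MDP $\mathcal M$ has disjoint layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, which may be infinite, and a finite action set $\mathcal A$. An unknown kernel $P$ leads from each layer to the next. Rewards are nonnegative and sum to at most 1 on every trajectory. We write $z=(s,a)$ for a state-action pair and $s'$ for its random successor. All sets and functions are assumed measurable.

The unsafe set is known and cannot be left. Policies may be randomized and history-dependent. We write $V^\pi$ for the expected return of $\pi$ and $\overline V^\pi$ for its *risk*, the probability that $s_H$ is unsafe.

The agent has a *local simulator*. Given an action and any state already seen, in reality or in simulation, it returns an independent successor. It need not model rewards.

### 2.2 Safe Reinforcement Learning with Rare Failures

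**Objective.** For $\delta\in(0,1)$, we want to solve

$$\max_\pi V^\pi\quad\text{subject to}\quad \overline V^\pi\le\delta. \tag{1}$$

We measure risk in units of $\delta$, using the terminal cost $g(s)=1+\mathbf 1\{s\text{ unsafe}\}/\delta$. The constraint becomes $\mathbb E\,g(s_H)\le2$.

**Backup policies.** Each state has a known nonempty set $\mathcal B(s)\subseteq\mathcal A$ of actions available to the backup. A *recovery policy* is a deterministic Markov policy with $\mu(s)\in\mathcal B(s)$. Singleton sets describe a given backup, as in SAILR. Taking $\mathcal B\equiv\mathcal A$ leaves the backup to be learned.

Let $W^\mu(s,a)$ be the expectation of $g(s_H)$ after taking $a$ at $s$ and then following $\mu$, and let $W^\mu(s)=W^\mu(s,\mu(s))$. The safest recovery policy $\mu^*$ has values

$$W^*(s,a)=\mathbb E[W^*(s')\mid s,a],\qquad W^*(s)=\min_{a\in\mathcal B(s)}W^*(s,a),$$

with $W^*=g$ on $\mathcal S_H$. Its advantage is $A^*(s,a)=W^*(s,a)-W^*(s)$.

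**Comparators.** A *handover time* is a random $\tau\in\{0,\dots,H\}$ such that $\{\tau>t\}$ is determined by the history up to and including the proposed action $a_t$. Telescoping and conditioning give a stopped performance difference identity (cf. Kakade & Langford, 2002). Under any policy,

$$\mathbb E\,W^*(s_\tau)=W^*(s_0)+\mathbb E\sum_{t<\tau}A^*(s_t,a_t). \tag{2}$$

For $\varepsilon\in(0,1/2]$, define

$$U(\pi)=\sup_\tau\mathbb E^\pi W^*(s_\tau),\qquad \Pi_\varepsilon=\{\pi:U(\pi)\le2-\varepsilon\}.$$

These are the policies whose risk stays at most $(1-\varepsilon)\delta$ however $\mu^*$ interrupts them. We assume $\Pi_\varepsilon$ is nonempty, which is equivalent to $W^*(s_0)\le2-\varepsilon$.

If $\mathcal B\equiv\mathcal A$, then $A^*\ge0$, so $U(\pi)=\mathbb E^\pi g(s_H)$. In that case $\Pi_\varepsilon$ contains *every* policy of risk at most $(1-\varepsilon)\delta$.

**Assumptions.** We are given a class $\mathcal Q$ of real functions on pairs.

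**Assumption 1 (Relative approximation).** For every recovery policy $\mu$ and every $h<H$, some $f\in\mathcal Q$ satisfies $|f-\ln W^\mu|\le\omega$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Bounded surprise).** For a known $\kappa\ge1$ and all pairs $z$, we have $\mathbb E[W^*(s')^2\mid z]\le\kappa W^*(z)^2$.

Assumption 2 says that a rare failure results from several moderately unlikely steps. It holds for every $\delta$ if all nonzero transition probabilities are at least $1/\kappa$, since then $W^*(s')\le\kappa W^*(z)$.

**Definition 1 (Dimension).** Let $d(\xi)$ be the largest length of a sequence $z_1,z_2,\dots$ within one layer with the following property. For each $k$ there are $f,f'\in\mathcal Q$ such that $|f-\ln W^*|\le1$ on that layer and

$$\sum_{j<k}\big(f(z_j)-f'(z_j)\big)^2\le\xi^2,\qquad |f(z_k)-f'(z_k)|>\xi. \tag{3}$$

This is at most the eluder dimension of $\mathcal Q$ (Russo & Van Roy, 2013).

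**Challenges.** Rollouts need order $1/\delta$ samples to produce one useful regression target. One-step Bellman targets avoid this cost, but their extrapolation errors can multiply from layer to layer. Rare-event simulation avoids both problems if it has a good guide, and the ideal guide is the unknown risk function itself.

## 3 Method

SPLINT maintains a critic that either reports $W^*$ to small relative error or abstains. The critic supplies a backup policy, an intervention set and a surrogate cost. An unconstrained RL algorithm $\mathcal F$ then learns in real episodes under the intervention.

**Proposition 1 (Informal Guarantee).** SPLINT makes $\mathrm{poly}(d,H,\kappa,1/\varepsilon)\cdot\log(1/\delta)$ simulator calls and $\widetilde O(Hd)$ calls to $\mathcal F$ at accuracy $\varepsilon/4$. It returns a controller of risk at most $\delta$ whose return is within $\varepsilon$ of the best in $\Pi_\varepsilon$.

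Theorem 1 is the precise version. Proofs are in Appendix A.

### 3.1 Splitting-Based Intervention

#### 3.1.1 Motivating Example

Suppose a robot falls only after nine consecutive slips, each of probability $1/10$. Rollouts see one fall in $10^9$ trials. If we clone the simulations that have just slipped, we can estimate the nine factors separately and cheaply. This is splitting (Kahn & Harris, 1951).

In a large state space, we do not know which states deserve to be cloned. We use the critic's later layers to decide. An imperfect guide increases the variance of splitting but leaves its mean unchanged. This is why extrapolation errors will add across layers instead of being amplified.

#### 3.1.2 General Construction

For later use, we allow any observable running cost $c\ge0$ and terminal cost $g\ge1$, so that $W^\mu(z)=c(z)+\mathbb E[W^\mu(s')\mid z]$. For risk, $c=0$.

**Splitting.** To evaluate $\mu$ from $z$, start with $Z=0$ and $N$ particles $z_i=z$ of weight $w_i=1/N$. At each layer before $H$:

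1. Add $\sum_iw_ic(z_i)$ to $Z$, and choose positive probabilities $q_1,\dots,q_N$.
2. Create $N$ new particles independently. For each one, draw $i\sim q$ and $s'\sim P(\cdot\mid z_i)$. Give it weight $w_i/(Nq_i)$ and, unless $s'$ is terminal, action $\mu(s')$.

At layer $H$, add $\sum_iw_ig(s_i)$ to $Z$ and return $Z$. The next lemma is a version of the standard particle variance bound (cf. Cérou et al., 2011).

**Lemma 1.** Suppose $\mathbb E[W^\mu(s')^2\mid z]\le\kappa'W^\mu(z)^2$ for all pairs, and at every layer

$$q_i\ge\frac{w_iW^\mu(z_i)}{D\sum_jw_jW^\mu(z_j)}.$$

Let $\omega\le1$ and $N\ge32\kappa'DH/\omega^2$. Let $y$ be the median of an odd number $k\ge8\ln(1/\beta')$ of independent runs from $z$. Then $|\ln y-\ln W^\mu(z)|\le\omega$ with probability at least $1-\beta'$.

**The critic.** Fix an accuracy $\alpha\le1/4$ and a confidence parameter $\beta_0\le1/2$. Set

$$\xi=\frac{\alpha}{6H},\qquad \omega=\frac{\xi}{4\sqrt d},\qquad N=\Big\lceil\frac{128\kappa H}{\omega^2}\Big\rceil,\qquad \beta'=\frac{\beta_0}{(Hd)^2}, \tag{4}$$

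where $d\ge\max\{1,d(\xi)\}$ is a known integer.

Each layer $h<H$ keeps a list $\mathcal C_h$ of pairs, initially empty, with estimates $y_z$. These define

$$\mathcal Q_h=\{f\in\mathcal Q:\ |f(z)-\ln y_z|\le2\omega\ \text{ for all }z\in\mathcal C_h\},$$

from which we fix one element $f_h$. A pair is *known* if its values under $\mathcal Q_h$ have diameter at most $2\xi$. A state is known if all its pairs are, and terminal states count as known. At a known nonterminal state, the critic reports

$$\widehat W(s,a)=e^{f_h(s,a)},\qquad \widehat W(s)=\min_{a\in\mathcal B(s)}\widehat W(s,a).$$

The *greedy* action attains this minimum, with ties broken by a fixed order.

> **Algorithm 1: Refine the critic at an unknown state**
>
> 1. Append one unknown pair at that state to its layer's list.
> 2. For $h=H-1,\dots,0$, recompute every $y_z$ with $z\in\mathcal C_h$ as in Lemma 1, then update $\mathcal Q_h$ and $f_h$. Use greedy actions. Take $q$ uniform at layer $h$, and $q_i\propto w_i\widehat W(z_i)$ afterwards.
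> 3. If a particle reaches an unknown state during step 2, interrupt the pass and go to step 1 with that state.

If a list would exceed length $d$, or some $\mathcal Q_h$ is empty, all simulation and training stop and remaining actions are arbitrary. Theorem 2 bounds the probability of this event.

The **backup controller** refines the critic until the current state is known, and then takes the greedy action.

For the analysis, we *complete* $\widehat W$ by setting it equal to $W^*$ at unknown states. The algorithm never evaluates it there. We call the critic *$\alpha$-accurate* if the completed function satisfies $|\ln\widehat W-\ln W^*|\le\alpha$ everywhere.

**Proposition 2 (Examples).** Let $\phi$ map pairs to the unit ball of $\mathbb R^p$, let $\theta$ range over $[-R,R]^p$ with $R\ge1$, and let $\xi\le1$.

1. **Tabular:** for any class, $d(\xi)\le\max_h|\mathcal S_h||\mathcal A|$.
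2. **Log-linear:** for $\mathcal Q=\{\langle\phi,\theta\rangle\}$, we have $d(\xi)=O(p\log(2pR/\xi))$.
3. **Linear:** the same bound holds for $\mathcal Q=\{\ln\max(e^{-3},\langle\phi,\theta\rangle)\}$.

In the last two cases, testing whether a pair is known takes two linear programs. If failure probabilities are linear in the features, adding a constant feature makes $W^\mu$ linear with coefficients of order $1/\delta$. The dimension then grows only as $\log(1/\delta)$.

### 3.2 Absorbing MDP

Freeze a copy $\widehat W$ of the critic. The backup continues to use and refine the live version. For a threshold $\eta$, define

$$\widehat A(s,a)=\widehat W(s,a)-\widehat W(s),\qquad \mathcal I=\{(s,a):\max(\widehat W(s),\widehat W(s,a))>\eta\}.$$

Let $\tau$ be the first time the learner proposes a pair in $\mathcal I$, or $H$ if it never does. The backup acts from time $\tau$ onward. Define the surrogate return and cost by

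$$J(\pi)=\mathbb E^\pi\sum_{t<\tau}r(s_t,a_t),\qquad K(\pi)=\widehat W(s_0)+\mathbb E^\pi\sum_{t<\tau}\widehat A(s_t,a_t).$$

In the absorbing MDP $\widetilde{\mathcal M}_\lambda$, pairs in $\mathcal I$ end the episode with zero reward. Other pairs keep their dynamics and have reward $r-\lambda\widehat A$. Up to an additive constant, the value of $\pi$ is therefore $J(\pi)-\lambda K(\pi)$. Unlike in SAILR, the trigger is a loose threshold on values, and the advantage serves as the cost.

For a confidence parameter $\beta\in(0,1)$, set

$$\eta=\frac{12}{\varepsilon},\qquad \alpha=\frac{\varepsilon}{128H\eta},\qquad \beta_0=\min\Big\{\frac\beta4,\frac{\varepsilon\delta}{16}\Big\},\qquad b=2-\frac\varepsilon2,$$

$$L=2+\Big\lceil\log_2\frac{64H\eta}{\varepsilon^2}\Big\rceil,\qquad \beta_1=\frac{\beta}{6L(Hd+1)},\qquad m=\Big\lceil\frac{512H^2\eta^2}{\varepsilon^2}\ln\frac2{\beta_1}\Big\rceil. \tag{5}$$

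> **Algorithm 2: SPLINT**
>
> To *try* $\lambda$, run $\mathcal F$ on $\widetilde{\mathcal M}_\lambda$ to obtain $\pi_\lambda$. Then estimate $K(\pi_\lambda)$ by its average $\widehat K_\lambda$ over $m$ fresh episodes.
>
> 1. Begin an *attempt* by freezing a copy of the critic.
> 2. Try $\lambda_-=0$ and $\lambda_+=8/\varepsilon$. If $\widehat K_0\le b$, return $\pi_0$. Otherwise, if $\widehat K_{\lambda_+}>b$, return the backup.
> 3. Bisect, maintaining $\widehat K_{\lambda_-}>b\ge\widehat K_{\lambda_+}$, until $\lambda_+-\lambda_-\le\varepsilon/(8H\eta)$.
> 4. Return the episode-level mixture of $\pi_{\lambda_-}$ and $\pi_{\lambda_+}$ whose estimated cost is $b$.
>
> If the learner reaches a state unknown to the frozen copy, the backup finishes that episode and the algorithm returns to step 1.

The *deployed controller* $\hat\pi$ follows the returned policy until it proposes a pair in $\mathcal I$ or reaches a state unknown to the frozen copy. It then hands over to the backup.

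### 3.3 Theoretical Analysis

We require the following of $\mathcal F$. For every $\alpha$-accurate critic and every $\lambda\in[0,8/\varepsilon]$, it uses at most $T_0$ episodes and returns an $(\varepsilon/4)$-suboptimal policy for $\widetilde{\mathcal M}_\lambda$ with probability at least $1-\beta_1$. The rewards of these MDPs have magnitude at most $1+96/\varepsilon^2$. Neither their range nor the required accuracy depends on $\delta$.

**Theorem 1 (Performance, Safety and Cost).** Use the parameters (4) and (5), and suppose Assumptions 1 and 2 hold. The tolerated approximation error is thus $\omega=\Theta(\varepsilon^2/(H^2\sqrt d))$.

1. With probability at least $1-\beta$ over training,
$$\overline V^{\hat\pi}\le\delta\qquad\text{and}\qquad V^{\hat\pi}\ge\sup_{\pi\in\Pi_\varepsilon}V^\pi-\varepsilon.$$
2. Training uses at most $T=(Hd+1)L(T_0+m)$ episodes. The probability that *any* of them fails is at most $25HT\delta/\varepsilon$.
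3. The total number of simulator calls, over training and all deployment episodes, is
$$O\Big(\frac{\kappa d^3H^8}{\varepsilon^4}\log\frac{Hd}{\varepsilon\delta\beta}\Big).$$

The risk in part 1 includes the chance that the controller's own future simulations mislead it.

Suppose $\mathcal B\equiv\mathcal A$ and some policy has risk at most $\delta/2$. Mixing any feasible policy with $\mu^*$ at weight $2\varepsilon$ puts it in $\Pi_\varepsilon$. Hence $\hat\pi$ is feasible and $3\varepsilon$-optimal for (1), with no residual intervention bias.

Under all-policy linear realizability, we can also supply $\mathcal F$ ourselves.

**Corollary 1 (A Complete Algorithm).** Let $\mathcal B\equiv\mathcal A$ and let Assumption 2 hold. Suppose the simulator reports deterministic rewards in $[0,1/H]$. Suppose that, in each layer, the state-action return and risk of every deterministic Markov policy are linear in $\phi$, with coefficients in $[-R,R]^p$. Then part 1 of Theorem 1 can be achieved with

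$$\mathrm{poly}\big(p,H,|\mathcal A|,\kappa,1/\varepsilon,\log(R/(\delta\beta))\big)$$

simulator calls, arithmetic operations and linear programs of that size.

**Corollary 2 (Deployment without a Simulator).** Suppose Assumption 2 also holds for $W^\mu$ for every recovery policy $\mu$, as it does when nonzero transition probabilities are at least $1/\kappa$. Then Theorem 1 remains true when the deployed backup is the fixed policy $\hat\mu(s)=\arg\min_{a\in\mathcal B(s)}f_h(s,a)$ of the frozen critic.

These results follow from the properties below.

#### 3.3.1 The Critic

Within a pass of Algorithm 1, let $\tilde\mu$ be the greedy policy of the completed critic. An *error* is a finished estimate with $|\ln y_z-\ln W^{\tilde\mu}(z)|>\omega$. This involves $\tilde\mu$ only on layers already updated in that pass.

**Theorem 2 (Relative Accuracy).** Use (4) and suppose Assumptions 1 and 2 hold. For any adaptive sequence of refinement requests:

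1. Until an error occurs, every completed pass yields an $\alpha$-accurate critic, each $\mathcal Q_h$ is nonempty, and no list needs more than $d$ entries. The initial critic is also $\alpha$-accurate.
2. Given any error-free history up to the start of an estimate, the probability of a later error is at most $\beta_0$.
3. The total number of simulator calls is $O(\kappa d^3H^6\alpha^{-2}\log(Hd/\beta_0))$.

For a given backup and linear features, individual values can be estimated even when the features are very crude.

**Proposition 3 (Crude Features).** Let $\mathcal B(s)=\{\mu(s)\}$ and let Assumption 2 hold. Suppose each layer has an unknown $\theta\in\mathbb R^p$ with $W^\mu\le\langle\phi,\theta\rangle\le CW^\mu$. For any $\omega\le1$ and any pair $z$ at a visited state, $W^\mu(z)$ can be estimated within a factor $e^{\pm\omega}$, with probability $1-\beta$, using $O(\kappa CpH^2\omega^{-2}\log(2/\beta))$ simulator calls.

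#### 3.3.2 Absorbing MDP

**Lemma 2 (Backup).** If the backup takes over at $s$ before any error, then conditionally on the past,

$$\mathbb E\,g(s_H)\le e^{2\alpha H}W^*(s)+2\beta_0/\delta.$$

**Lemma 3 (Surrogate).** Let the frozen critic be $\alpha$-accurate, let $\eta\ge2$, and put $\Delta=8\alpha H\eta$. For every policy $\pi$ and every handover time $\tau'\le\tau$,

$$\Big|\widehat W(s_0)+\mathbb E\sum_{t<\tau'}\widehat A(s_t,a_t)-\mathbb E\,W^*(s_{\tau'})\Big|\le\Delta. \tag{6}$$

Moreover, $1-\Delta\le K(\pi)\le U(\pi)+\Delta$ and $J(\pi)\ge V^\pi-e^\alpha U(\pi)/\eta$.

## 4 Related Work

For CMDPs with a generative model, exact feasibility has an inverse-square worst-case cost in the Slater margin (Vaswani et al., 2022). The regret bound of Kitamura et al. (2025) for episode-wise safety in linear CMDPs is also polynomial in the inverse margin. The closest setting to Corollary 1 is that of Tian et al. (2024), who use a local simulator and all-policy linear realizability, again with polynomial dependence. These works do not make Assumption 2, which is what permits an exponential improvement.

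We take the combination of a backup, an absorbing surrogate and an unconstrained learner from Wagener et al. (2021). Value-based triggers appear in Recovery RL (Thananjeyan et al., 2021). Bastani et al. (2021) check a backup by ordinary rollouts, and Hamel-De le Court et al. (2026) build shields from learned robust MDPs. Our multiplier search and two-policy mixture are standard (Beutler & Ross, 1985; cf. Le et al., 2019).

In rare-event simulation, splitting is known to be efficient when a suitable guide is supplied (Dean & Dupuis, 2009). Learning the guide is an established idea (Kollman et al., 1999; Frank et al., 2008; Uesato et al., 2019), including by backward regression (Heng et al., 2020). Theorem 2 adds a finite-sample guarantee that starts from an uninformative guide, covers general function classes, and optimizes the backup as it goes.

Our lists, restarts and coupling with a virtual run follow Yin et al. (2022), whose guarantees have additive error. Abstention follows Li et al. (2008), and backward policy construction follows Bagnell et al. (2003). Proposition 3 uses the sensitivity sampling idea of Langberg & Schulman (2010).

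## 5 Conclusion

A chance constraint at level $\delta$ can be learned and enforced at a cost polylogarithmic in $1/\delta$. A critic with small relative error reduces the problem to unconstrained RL, and such a critic can be learned by letting it guide its own simulations.

The result needs a faithful simulator, and we have not optimized the polynomial exponents. Assumption 2 can fail when a single rare disturbance crosses a sharp safety boundary. Appendix B shows that none of our three requirements can simply be dropped. We leave open whether approximability of $W^*$ alone suffices for learning the backup.

## A Missing Proofs

### A.1 Splitting

**Proof of Lemma 1.** Let $Y_t=\sum_iw_iW^\mu(z_i)$ for the particles in layer $t$, using $g$ in layer $H$. Let $X_t$ be $Y_t$ plus the running costs added in earlier layers. Then $X_t$ starts at $W^\mu(z)$ and ends at $Z$.

Given the past, $Y_{t+1}$ is an average of $N$ independent copies of $w_iW^\mu(s')/q_i$. Its mean is $Y_t-\sum_iw_ic(z_i)$, so $X_t$ is a martingale. Its conditional variance is at most

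$$\frac1N\sum_i\frac{w_i^2\kappa'W^\mu(z_i)^2}{q_i}\le\frac{\kappa'D}{N}Y_t^2\le\frac{\kappa'D}{N}X_t^2.$$

Iterating gives

$$\frac{\operatorname{Var}Z}{W^\mu(z)^2}\le\Big(1+\frac{\kappa'D}{N}\Big)^H-1\le\frac{\omega^2}{16}.$$

By Chebyshev's inequality, $|Z/W^\mu(z)-1|\le\omega/2$ with probability at least $3/4$. This implies logarithmic error at most $\omega$. By Hoeffding's inequality, the median fails with probability at most $e^{-k/8}$. ∎

**Proof of Proposition 3.** For the current particles, put $x_i=w_i\phi(z_i)$ and solve

$$\sigma_i=\max\Big\{\langle x_i,v\rangle:\ \langle x_j,v\rangle\ge0\text{ for all }j,\ \ \sum_j\langle x_j,v\rangle\le1\Big\}.$$

Let $v_i$ attain this maximum. The matrix with entries $\langle x_j,v_i\rangle$ is nonnegative, has row sums at most 1, and has rank at most $p$. It therefore has at most $p$ nonzero eigenvalues, each of modulus at most 1. Its trace $\sum_i\sigma_i$ is at most $p$.

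The vector $\theta/\sum_j\langle x_j,\theta\rangle$ is feasible, so

$$\sigma_i\ge\frac{w_iW^\mu(z_i)}{C\sum_jw_jW^\mu(z_j)}.$$

Apply Lemma 1 with $q_i\propto\sigma_i$ and $D=Cp$. ∎

### A.2 The Critic

**Proof of Theorem 2.** Consider a pass before the first error. The initial critic counts as a pass with empty lists.

*Accuracy.* We prove by backward induction that

$$W^*(s)\le W^{\tilde\mu}(s)\le e^{6\xi(H-h)}W^*(s)\qquad(s\in\mathcal S_h). \tag{7}$$

This holds at $H$. If it holds at $h+1$, then every pair in layer $h$ satisfies

$$W^*(z)\le W^{\tilde\mu}(z)\le e^{6\xi(H-h-1)}W^*(z). \tag{8}$$

Let $f^\circ$ approximate $\ln W^{\tilde\mu}$ on layer $h$ as in Assumption 1. Since no error has occurred, $f^\circ\in\mathcal Q_h$. At every known pair, therefore,

$$|f_h(z)-\ln W^{\tilde\mu}(z)|\le2\xi+\omega\le3\xi. \tag{9}$$

At a known state, greediness and (9) give $W^{\tilde\mu}(s)\le e^{6\xi}W^{\tilde\mu}(s,\mu^*(s))$. At an unknown state, $\tilde\mu(s)$ minimizes $W^*(s,\cdot)$ over $\mathcal B(s)$. In both cases, (8) gives (7). Since $6\xi H=\alpha$, (8) and (9) also give $\alpha$-accuracy.

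*List length.* We show inductively that each list is a sequence as in Definition 1, and so has length at most $d$. When an unknown pair $z$ is appended, $\mathcal Q_h$ has been computed from the current list. Its values at $z$ have diameter greater than $2\xi$, so some $f'\in\mathcal Q_h$ has $|f'(z)-f^\circ(z)|>\xi$.

On the existing list, $|f'-f^\circ|\le4\omega$. The squared differences thus sum to at most $16d\omega^2=\xi^2$. Also, (8) gives $|f^\circ-\ln W^*|\le\omega+\alpha\le1$ on the layer. The extended list therefore satisfies Definition 1. This proves part 1.

*Probability of error.* Condition on an error-free history at the start of an estimate. Couple the estimate with a virtual one that uses the completed critic and is never interrupted. The two agree whenever the real estimate finishes.

By (7) and Assumption 2,

$$\mathbb E[W^{\tilde\mu}(s')^2\mid z]\le e^{2\alpha}\kappa W^*(z)^2\le2\kappa W^{\tilde\mu}(z)^2$$

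on all relevant layers. By (8) and (9), the completed guide is within a factor $e^{\pm\alpha}$ of $W^{\tilde\mu}$ on later layers. In the starting layer all particles coincide. Lemma 1 therefore applies to the virtual estimate with $\kappa'=2\kappa$ and $D=2$. The real estimate is an error with probability at most $\beta'$.

At most $Hd$ passes use the simulator, and each starts at most $Hd$ estimates. A union bound over the first error proves part 2. Each estimate makes $O(NH\log(1/\beta'))$ calls, and $N=O(\kappa dH^3/\alpha^2)$. This proves part 3. ∎

**Proof of Proposition 2.** Condition (3) prevents a pair from repeating, which proves the tabular bound.

For the other cases, let $\theta,\theta'$ parametrize the witnesses $f,f'$ for index $k$, and put $v=\theta-\theta'$. Set $u_j=\phi(z_j)$ in the log-linear case and $u_j=\phi(z_j)/W^*(z_j)$ in the linear case. In both cases $\|u_j\|\le1$, and we claim

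$$\sum_{j<k}\langle u_j,v\rangle^2\le e^4\xi^2,\qquad |\langle u_k,v\rangle|\ge\frac{\xi}{2e}.$$

This is immediate in the log-linear case.

In the linear case, $f\ge-1$ is unclipped and $\langle u_j,\theta\rangle\in[1/e,e]$. For $j<k$, we have $f'(z_j)\ge-2$, so it too is unclipped. Hence $|\langle u_j,v\rangle|\le e^2|f(z_j)-f'(z_j)|$. At $z_k$, clipping can only reduce the difference between the two linear values. Hence $|\langle u_k,v\rangle|\ge(1-e^{-\xi})/e\ge\xi/(2e)$, proving the claim.

Let $\rho=\xi^2/(4pR^2)$ and $\Gamma_k=\rho I+\sum_{j<k}u_ju_j^\top$. Then $v^\top\Gamma_kv\le(1+e^4)\xi^2$. By Cauchy–Schwarz, $u_k^\top\Gamma_k^{-1}u_k\ge1/1700$. For a sequence of length $n$, it follows that

$$\Big(1+\frac1{1700}\Big)^n\le\frac{\det\Gamma_{n+1}}{\det\Gamma_1}\le\Big(1+\frac n{p\rho}\Big)^p.$$

This gives $n=O(p\log(2/\rho))$. ∎

### A.3 The Absorbing MDP

**Proof of Lemma 2.** Until an error occurs, each backup action satisfies $W^*(s_t,a_t)\le e^{2\alpha}W^*(s_t)$. Hence $e^{-2\alpha t}W^*(s_t)$, multiplied by the indicator that no error precedes $s_t$, is a supermartingale. Error-free episodes thus contribute at most $e^{2\alpha H}W^*(s)$ to the expectation. The others have probability at most $\beta_0$, and $g\le2/\delta$. ∎

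**Proof of Lemma 3.** Accuracy gives $|\widehat W-W^*|\le2\alpha\min(\widehat W,W^*)$ at both pairs and states. Therefore $|\widehat A-A^*|\le4\alpha\eta$ outside $\mathcal I$, and $|\widehat W(s_0)-W^*(s_0)|\le4\alpha$. Substituting in (2) proves (6). The bounds on $K$ follow by taking $\tau'=\tau$.

Now run $\pi$ without intervention. Let $\sigma=\tau+1$ if $\tau<H$ and $W^*(s_\tau,a_\tau)>W^*(s_\tau)$, and let $\sigma=\tau$ otherwise. This is a handover time, so

$$U(\pi)\ge\mathbb E\,W^*(s_\sigma)\ge\mathbb E\big[\mathbf 1\{\tau<H\}\max(W^*(s_\tau),W^*(s_\tau,a_\tau))\big]\ge e^{-\alpha}\eta\Pr(\tau<H).$$

Finally, $J(\pi)\ge V^\pi-\Pr(\tau<H)$. ∎

### A.4 Main Results

**Proof of Theorem 1.** Part 3 follows from Theorem 2, since $\alpha=\Theta(\varepsilon^2/H)$.

*Training.* An attempt is abandoned only at a state unknown to its frozen critic. By the end of that episode, the live critic has been refined at least once since the freeze. There are thus at most $Hd+1$ attempts, each trying at most $L$ multipliers. This bounds the number of episodes.

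Consider an episode that starts before any error. Every executed learner action has $A^*\le e^\alpha\eta$. By (2) and Lemma 2, the episode fails with probability at most

$$\delta\big[e^{2\alpha H}(2+e^\alpha H\eta)+\varepsilon/8-1\big]\le2H\eta\delta=24H\delta/\varepsilon. \tag{10}$$

Summing over episodes and adding $\beta_0$ proves part 2.

*The good event.* Couple each attempt that starts before any error with a virtual attempt. The virtual attempt uses the completed frozen critic and is never abandoned. For each multiplier it tries, each of the following fails with conditional probability at most $\beta_1$.

- **(a)** For all $\pi^*\in\Pi_\varepsilon$,
$$J(\pi_\lambda)-\lambda K(\pi_\lambda)\ge J(\pi^*)-\lambda K(\pi^*)-\varepsilon/4. \tag{11}$$
- **(b)** $|\widehat K_\lambda-K(\pi_\lambda)|\le\varepsilon/16$.
- **(c)** If a surrogate episode of $\pi_\lambda$ meets an unknown state with probability above $p_0=\varepsilon/(16H\eta)$, then one of the $m$ evaluation episodes does.

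Here (a) follows from the guarantee of $\mathcal F$. Statement (b) is Hoeffding's inequality for sums in $[-H\eta,H\eta]$, and (c) uses $(1-p_0)^m\le\beta_1$.

With probability at least $1-\beta/2-\beta_0$, no error occurs in training and all these statements hold. Assume this event. The final attempt agrees with its virtual version and meets no unknown state. By (c), each of its policies meets one with probability at most $p_0$.

*Optimization.* Fix $\pi^*\in\Pi_\varepsilon$, and write $J^*=J(\pi^*)$ and $K^*=K(\pi^*)$. Since $\Delta\le\varepsilon/16$, Lemma 3 gives

$$K^*\le b-7\varepsilon/16,\qquad J^*\ge V^{\pi^*}-\varepsilon/4.$$

At $\lambda=8/\varepsilon$, (11) implies $K(\pi_\lambda)\le K^*+\varepsilon/4$, so $\widehat K_\lambda<b$. Step 2 therefore does not return the backup.

Let $\bar\pi$ be the returned policy. By (b), $K(\bar\pi)\le b+\varepsilon/16$. If $\bar\pi=\pi_0$, then (11) gives $J(\bar\pi)\ge J^*-\varepsilon/4$.

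Otherwise, $K(\bar\pi)\ge b-\varepsilon/16\ge K^*$. Any two values of $K$ differ by at most $2H\eta$, and $\lambda_+-\lambda_-\le\varepsilon/(8H\eta)$. By (11), both final policies satisfy

$$J(\pi_{\lambda_\pm})\ge J^*+\lambda_+\big(K(\pi_{\lambda_\pm})-K^*\big)-\varepsilon/2.$$

Averaging with the mixture weights gives $J(\bar\pi)\ge J^*-\varepsilon/2$.

*Deployment.* The deployed handover time $\tau'\le\tau$ differs from $\tau$ with probability at most $p_0$. Hence

$$V^{\hat\pi}\ge J(\bar\pi)-p_0\ge V^{\pi^*}-\varepsilon.$$

By (6),

$$\mathbb E\,W^*(s_{\tau'})\le K(\bar\pi)+p_0H\eta+\Delta\le2-5\varepsilon/16. \tag{12}$$

Lemma 2 and $e^{2\alpha H}\le1+4\alpha H$ now give

$$\mathbb E\,g(s_H)\le2-5\varepsilon/16+8\alpha H+\varepsilon/8\le2.$$

This is the constraint in (1). ∎

**Proof of Corollary 1.** The proof of part 1 works for any $\eta\ge12/\varepsilon$ and $\alpha\le\varepsilon/(128H\eta)$, and uses $\mathcal F$ only through (11). Take $\eta=1600/\varepsilon^2$ and $\alpha=\varepsilon^2/(2304H\eta)$, so that $\Delta=\varepsilon^2/288$. Run all training episodes in the simulator.

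Given $\lambda$, put $\lambda'=\lambda+\varepsilon/32\le9/\varepsilon$. Build a separate critic for running cost $1/H-r$ and terminal cost $1+\lambda'g$. After adding a constant feature, its policy values are linear with coefficients $O(R/(\varepsilon\delta))$. Assumption 1 and Proposition 2 therefore apply to it, as they do to the risk critic.

Its optimal value lies between $X=1+\lambda'W^*$ and $2X$. Minkowski's inequality gives $\mathbb E[X(s')^2\mid z]\le\kappa X(z)^2$. Assumption 2 thus holds with $4\kappa$, and Theorem 2 applies.

Let $\pi_\lambda$ be the greedy policy of this completed critic. The total cost of a policy $\pi$ is $2-V^\pi+\lambda'U(\pi)$, and the minimum is at most $20/\varepsilon$. Greediness loses at most a factor $e^{2\alpha H}$, so

$$V^{\pi_\lambda}-\lambda'U(\pi_\lambda)\ge\sup_\pi\big[V^\pi-\lambda'U(\pi)\big]-\varepsilon/16. \tag{13}$$

Comparing with $\mu^*$ gives $U(\pi_\lambda)\le2+2/\lambda'\le66/\varepsilon$. By Lemma 3,

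$$J(\pi_\lambda)\ge V^{\pi_\lambda}-\varepsilon/16,\qquad K(\pi_\lambda)\le U(\pi_\lambda)+\Delta.$$

The policy that follows $\pi^*$ until $\tau$ and then follows $\mu^*$ has return at least $J^*$ and $U\le K^*+\Delta$. Using it in (13) yields

$$J(\pi_\lambda)-\lambda'K(\pi_\lambda)\ge J^*-\lambda'K^*-\varepsilon/8-2\lambda'\Delta.$$

We have $2\lambda'\Delta\le\varepsilon/16$. Since $K\ge0$ and $K^*\le2$, replacing $\lambda'$ by $\lambda$ costs at most another $\varepsilon/16$. This proves (11).

Bisection uses a fixed grid of $O(H\eta/\varepsilon^2)$ possible multipliers. Keep one critic for each, and freeze them all at the start of an attempt. Count a state as unknown if either critic in use does not know it. In training, such a state triggers refinement and a restart. In deployment, it triggers handover.

Every critic admits only polynomially many refinements, so the number of attempts is polynomial. Dividing the confidence parameters by the numbers of critics and attempts completes the proof. ∎

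**Proof of Corollary 2.** In each pass, define $\hat\mu$ from that pass's functions $f_h$. Couple every estimate with a second virtual run, which follows $\hat\mu$ everywhere and uses $W^{\hat\mu}$ as its guide at unknown states. A finished real estimate agrees with this run as well.

Inductively, (9) holds for $W^{\hat\mu}$ on later layers, so Lemma 1 applies with $D=2$. Except with total additional probability $\beta_0$, all finished estimates are therefore accurate for $W^{\hat\mu}$. The approximant of $\ln W^{\hat\mu}$ then lies in $\mathcal Q_h$, which proves (9) for $W^{\hat\mu}$ on layer $h$.

Identity (2) also holds for $W^{\hat\mu}$ and its advantage. The state $s_0$ and all states before $\tau'$ are known, so the proof of (6) applies to $W^{\hat\mu}$. As in (12), we get $\mathbb E\,g(s_H)=\mathbb E\,W^{\hat\mu}(s_{\tau'})\le2$. The return bound is unchanged, and the total exceptional probability is at most $\beta/2+2\beta_0\le\beta$. ∎

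## B Additional Discussion

### B.1 Necessity of the Requirements

Suppose the initial state offers a safe action with return 0 and another action with return 1, whose risk is either 0 or $4\delta$. A feasible, $(1/4)$-optimal controller takes the second action with probability at least $3/4$ in the first case and at most $1/4$ in the second. It must therefore distinguish the two cases.

**Proposition 4.** Let $4\delta=2^{-k}$ for an integer $k\ge1$. In each setting below, there are instances on which distinguishing risk 0 from risk $4\delta$ with probability $2/3$ takes at least $1/(12\delta)$ samples.

1. **No resets:** $d=O(1)$ and $\kappa=2$, but only episodes from $s_0$ are available.
2. **No surprise bound:** $d=O(1)$ and resets are available.
3. **No dimension bound:** $\kappa=2$ and resets are available.

In all three, $H=O(\log(1/\delta))$ and Assumption 1 holds with $\omega=0$.

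*Proof.* Use the tabular class throughout.

In setting 1, the rewarding action enters a chain that advances with probability $1/2$ at each step and otherwise becomes permanently safe. After $k$ advances, the next state is safe in one instance and unsafe in the other. An episode reveals the difference with probability at most $4\delta$.

In setting 2, the action fails immediately with probability 0 or $4\delta$. A call reveals the difference with probability at most $4\delta$.

In setting 3, the action starts a uniform walk down a binary tree of depth $k$. Either no leaf leads to failure, or one uniformly chosen leaf does. A run of $n$ calls on the safe instance queries that leaf with probability at most $4\delta n$.

In each setting, coupling bounds the total variation distance after $n$ samples by $4\delta n$. Success probability $2/3$ requires this to be at least $1/3$. ∎

Setting 2 has $\kappa=O(1/\delta)$. Setting 3 admits either exact features with $p=O(1/\delta)$ or one constant feature with $C=1+1/\delta$. Hence none of the factors $\kappa$, $p$ and $C$ in Proposition 3 can be replaced by a smaller power.

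### B.2 Meeting the Constraint in Every Training Episode

By Lemma 2, an episode run entirely by the backup has risk at most $(1-\varepsilon/2)\delta$. Suppose we give each training episode to the learner with probability $\varepsilon^2/(48H)$, and to the backup otherwise. By (10), every episode that starts before an error then has risk at most $\delta$, averaged over this choice. This multiplies the expected number of episodes by $48H/\varepsilon^2$ and leaves the bound on simulator calls unchanged.
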